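\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand\e{\epsilon}
\newcommand\lam{\lambda}
\newcommand\be{\mathbf e}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short proof of selection consistency of the adaptive elastic net for ultra-high dimensional regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Yang and Yang (2014) says that the adaptive elastic net, started from the lasso, selects a wrong model with exponentially small probability, without any Irrepresentable Condition. This paper gives a short, self-contained proof. It applies one elementary lemma twice, first to the lasso and then to the adaptive elastic net.

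The theorem is false as printed, so we also correct it. Conditions on the error tails, the signal and the tuning must be supplied, and we show that none of them can be dropped. With these conditions our proof covers the whole printed range of exponents when the weight exponent $\gamma$ is at most $3$. For every $\gamma>3$ the printed range is too large. We prove the theorem for all $\gamma$ on a corrected range, whose bound on the noise exponent is sharp.
\end{abstract}

\noindent{\bf Keywords:} Adaptive Elastic Net; Variable selection; Sign consistency; Restricted eigenvalue.

\section{Introduction}

Regression problems in finance and biology often have far more predictors than observations, and the first task is to find the few predictors that matter. We work with the model
\[
y=X\beta+\e,
\]
where $X$ is a fixed $n\times p$ matrix with columns $x_1,\dots,x_p$ and the entries of $\e$ are i.i.d.\ with mean $0$ and variance $\sigma^2$. The support $S$ of $\beta$ has $q\ge1$ elements.

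The lasso \cite{Tib} recovers $S$ essentially only under the Irrepresentable Condition \cite{ZY}. The adaptive lasso \cite{Zou,HMZ} avoids this restriction through data-driven weights, and \cite{ZZ} combined these weights with the elastic net \cite{ZH}. With the lasso as the first stage, the adaptive elastic net $\hat\beta$ is given by
\begin{align}
\tilde\beta&\in\argmin_{v}\Big\{\frac1{2n}\|y-Xv\|_2^2+\lam_0\|v\|_1\Big\},\label{eq:lasso}\\
\hat\beta&\in\argmin_{v}\Big\{\frac12\|y-Xv\|_2^2+\frac{\lam_2}2\|v\|_2^2+\lam_1\sum_{j=1}^p|\tilde\beta_j|^{-\gamma}|v_j|\Big\}.\label{eq:aen}
\end{align}
Here $\gamma,\lam_0,\lam_1>0$ and $\lam_2\ge0$. An infinite weight forces $v_j=0$. We write $\hat S$ for the support of $\hat\beta$.

Yang and Yang \cite[Theorem 1]{YY} considered $q=O(n^b)$, $p=O(e^{n^c})$ and the event
\[
A_n=\{\|X'\e/\sqrt n\|_\infty\le Kn^\eta\},
\]
with $c\le2\eta/3$. They assume the design conditions (C.1) and (C.2) below, a lower bound of order $n^{-a}$, $a\in[0,1]$, on the eigenvalues of $X_S'X_S/n$, and
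\begin{equation}\label{eq:old}
0<\eta<\frac{\gamma-1-3b-2a}{2(\gamma+1)},\qquad \lam_1=O(n^{\eta+a+b}).
\end{equation}
Their text adds that $\lam_1$ does not tend to zero. Their conclusion is\footnote{We correct two misprints. In \cite{YY} these inequalities are printed in the opposite direction, and the weights are defined with exponent $\gamma$ although the calculations use $-\gamma$.}
\begin{equation}\label{eq:claim}
P(\hat S=S)\ \ge\ P(A_n)\ \ge\ 1-o(e^{-n^c}).
\end{equation}

Taken literally, this statement is false. It needs light-tailed errors, a lower bound on the nonzero coefficients, an upper bound on $\lam_2$, and a lasso penalty $\lam_0$ that dominates the noise. With these supplied, we prove the following.
\begin{itemize}
\item The bound $P(\hat S=S)\ge1-o(e^{-n^c})$ holds on all of \eqref{eq:old} when $\gamma\le3$, and the signs are recovered too. For each $\gamma>3$ it fails on part of \eqref{eq:old}.
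\item The bound holds for every $\gamma$ if $3b+2a$ is replaced by $\gamma b$ and $\lam_1=o(n^{1-b/2})$. This bound on $\eta$ cannot be raised.
\item The intermediate inequality $P(\hat S=S)\ge P(A_n)$ holds on all of \eqref{eq:old} when $\gamma\le2$. For each $\gamma>2$ it can fail.
\end{itemize}

The proof compares the penalized criterion at its minimizer with its value at one vector supported on $S$. This bounds the estimation error and the prediction error together. A small estimation error keeps the true variables in the model. A small prediction error keeps out every variable with a large weight, by the Cauchy--Schwarz inequality.

Earlier arguments take more steps. The one in \cite{YY} imports an error bound for the lasso and then localizes a rescaled criterion in two stages. Zhou, van de Geer and B\"uhlmann \cite{ZGB} proved selection consistency under restricted eigenvalues for Gaussian errors, $\gamma=1$ and $\lam_2=0$. They use separate lasso bounds, a sign recovery lemma, a bound on $\|X_{S^c}'X_S(X_S'X_S)^{-1}\|_\infty$ and a uniqueness argument. Lemma \ref{lem:main} below replaces all four.

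The ingredients of that lemma are known. The closest work is van de Geer, B\"uhlmann and Zhou \cite{GBZ}, who treat both stages as weighted lassos and count false positives through the prediction error. We use their idea one coordinate at a time, so no counting and no sparse eigenvalues are needed. The cone argument is standard \cite{BRT}, and its weighted form with an arbitrary target vector appears in \cite{HZ}. The use of the oracle least squares estimator as the target follows Zhang \cite{Zhang}. Our tail bound is, up to constants, a special case of \cite{Lat} and \cite[Theorem 3.1]{KC}. None of these results is assumed here.

Section 2 gives the conditions and the results. Section 3 shows that the corrections are needed. The Appendix contains the proofs.

\section{Model Selection Property}

The quantities $X,\beta,p,q,\lam_0,\lam_1,\lam_2$ may depend on $n$. The error law and the positive constants $\gamma,\eta,b,c,K,L,\kappa,s,\nu$ do not. Put
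\[
m=\min_{j\in S}|\beta_j|,\qquad r=\sqrt q\,\lam_0,\qquad
B=\frac{\sqrt q\,\lam_1m^{-\gamma}+\lam_2\|\beta\|_2}{n}.
\]
Thus $r$ is the order of the lasso error, and $B$ is the order of the bias in the second stage. Let $T(x)=\sup_{\|\alpha\|_2\le1}P(|\alpha'\e|>x)$. We use the following conditions.

\begin{enumerate}
\item[(C.1)] $\|x_j\|_2\le L\sqrt n$ for all $j$.
\item[(C.2)] $\|Xv\|_2^2/n\ge\kappa\|v\|_2^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$.
\item[(C.3)] $E|\e_1|^k\le s^k(k!)^\nu$ for all integers $k\ge2$, where $1\le\nu\le\eta/c$.
\item[(C.4)] $r+B=o(m)$ and $r^\gamma(\lam_0+B)=o(\lam_1/n)$.
\end{enumerate}

(C.1) and (C.2) are the design conditions of \cite{YY}, where $L=1/\sigma$. By (C.2) the eigenvalues of $X_S'X_S/n$ are at least $\kappa$, so no separate eigenvalue assumption is needed.

(C.3) with $\nu=1$ is Bernstein's condition, which \cite{YY} use implicitly when they invoke Bernstein's inequality. With $\nu=\eta/c$ it is the weakest tail condition under which $P(A_n^c)=o(e^{-n^c})$ can hold for all designs; see Section 3.1. (C.4) asks that the signal exceed the estimation errors, and that the penalties outside $S$ exceed the noise and the bias.

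\subsection{Sign Consistency}

All statements hold for every choice of minimizers in \eqref{eq:lasso} and \eqref{eq:aen}.

\begin{thm}\label{thm:1}
Assume (C.1), (C.2) and (C.4). For all large $n$,
\begin{equation}\label{eq:main}
P(\sign\hat\beta\ne\sign\beta)\le p\,T\Big(\frac{\sqrt n\,\lam_0}{2L}\Big).
\end{equation}
If also $r^{\gamma+1}=o(\lam_1/n)$, then for all large $n$ we have $\sign\hat\beta=\sign\beta$ on the whole event $\{\|X'\e/n\|_\infty\le\lam_0/2\}$.
\end{thm}

The theorem allows $m\to0$ and does not prescribe the lasso penalty. For example, with Gaussian errors, $L=1$ and the choice $\lam_0=4\sigma\sqrt{(\log p)/n}$ of \cite[Lemma 2]{YY}, the right side of \eqref{eq:main} is at most $2/p$.

\subsection{Exponential Rate}

Matching $\lam_0$ to the event $A_n$ gives the corrected form of \cite[Theorem 1]{YY}.

\begin{coro}\label{cor:1}
Assume (C.1)--(C.3), $q=O(n^b)$ and $p=O(e^{n^c})$. Let $\lam_0=2Kn^{\eta-1/2}$, where $K\ge2e5^\nu sL$; if $\nu<\eta/c$, any $K>0$ is allowed. Suppose that $m$ and $\lam_1$ are bounded away from zero, that $\lam_2\|\beta\|_2=O(n^{1/2+\eta})$, and that
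\begin{equation}\label{eq:new}
0<\eta<\frac{\gamma-1-\gamma b}{2(\gamma+1)},\qquad\lam_1=o(n^{1-b/2}).
\end{equation}
Then $P(A_n^c)=o(e^{-n^c})$ and
\[
P(\hat S=S)\ \ge\ P(\sign\hat\beta=\sign\beta)\ \ge\ 1-o(e^{-n^c}).
\]
If $\gamma\le3$, then \eqref{eq:old} implies \eqref{eq:new}. If $\gamma\le2$ and \eqref{eq:old} holds, then also $A_n\subseteq\{\hat S=S\}$ for large $n$, which gives all of \eqref{eq:claim}.
\end{coro}

The condition on $\lam_2$ holds, for instance, when $\lam_2$ and the coefficients are bounded. The corollary also shows that the SSLS estimator of \cite{YY}, which refits least squares on $\hat S$, equals the oracle least squares estimator with probability $1-o(e^{-n^c})$.

\section{Counterexamples}

This section is not used in proving the results above. Throughout, $p=n$, $\sigma=L=1$, $a=0$ and $c=2\eta/3$, and $\be_1,\dots,\be_n$ is the standard basis. Unless stated otherwise, $\lam_0=2Kn^{\eta-1/2}$, $\lam_1=1$ and $\lam_2=0$.

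\subsection{Signal and Error Tails}

Take $X=\sqrt nI$, $\beta=m\be_1$ and any exponents satisfying \eqref{eq:old}. Both stages are then soft thresholding of $y/\sqrt n$. Let $n$ be large.

If $m=1/n$, then $\tilde\beta_1=0$ on $A_n$, so $\hat S\ne S$ there. Hence the signal needs a lower bound.

If $|\e_2|>2\sqrt n$, then $|\tilde\beta_2|\ge1$ and $2\in\hat S$. For errors with polynomial tails this has probability at least a power of $1/n$, so finite variance does not give an exponential rate. Moreover $P(A_n^c)\ge P(|\e_1|>Kn^\eta)$. The last inequality of \eqref{eq:claim} therefore forces $P(|\e_1|>x)\le\exp\{-(x/C)^{c/\eta}\}$ for some $C$ and all large $x$. By integration and Stirling's formula, this gives (C.3) with $\nu=\eta/c$.

\subsection{The Lasso Penalty}

The choice $\lam_0=4\sqrt{(\log p)/n}$ can be too small for the exponential rate. Take Laplace errors, $\gamma=9$, $b=0.01$ and $\eta=0.39$. Then \eqref{eq:old} and \eqref{eq:new} hold and $c>1/4$. Let $\beta=\be_1$ and $\omega=\sqrt{\lam_0/2}$, and replace the second and third columns of $\sqrt nI$ by $\sqrt n(\sqrt{1-\omega^2}\,\be_2\pm\omega\be_3)$. Since $\|Xv\|_2^2/n\ge v_1^2$, (C.2) holds with $\kappa=1/10$.

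Subtracting the lasso optimality conditions for these two columns gives
\[
|\e_3/\sqrt n-\omega(\tilde\beta_2-\tilde\beta_3)|\le\lam_0/\omega=2\omega .
\]
The event $\{\e_3\ge4\omega\sqrt n\}$ has probability $e^{-o(n^c)}$, and on it $|\tilde\beta_j|\ge1$ for some $j\in\{2,3\}$. Then $\hat S=S$ requires $\min_{j=2,3}|x_j'\e|\le1$, which has conditional probability $O(n^{-1/2})$ given $\e_3$. So $P(\hat S\ne S)\ge e^{-o(n^c)}$.

\subsection{The Ridge Penalty and the Range of Exponents}

Here one irrelevant column is slightly correlated with all relevant ones. Designs of this kind are a familiar source of counterexamples; compare \cite{ZY} and \cite[Example 6.1]{GBZ}. Let $b+2\eta<1$, $q=\lfloor n^b\rfloor$, $h=1/(2\sqrt q)$, $\beta=\be_1+\dots+\be_q$, and
\[
\frac{x_j}{\sqrt n}=\be_j-\frac{1-\sqrt3/2}{q}\sum_{i\le q}\be_i+h\,\be_{q+1}\quad(j\le q),
\qquad \frac{x_j}{\sqrt n}=\be_j\quad(j>q).
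\]
The matrix $X'X/n$ is the identity, except that its $(j,q+1)$ and $(q+1,j)$ entries equal $h$ for $j\le q$. Its eigenvalues lie in $[1/2,3/2]$, so (C.1) and (C.2) hold.

\begin{prop}\label{prop:1}
For this design the following statements hold.
\begin{enumerate}
\item[(i)] For Gaussian errors, $\limsup P(\hat S=S)\le1/2$ if $b>(\gamma-1)/\gamma$. The same is true if instead $\gamma\le2$ and $\lam_2=n$.
\item[(ii)] For errors uniform on $\{-1,1\}$ and $b>(\gamma-1)/(\gamma+1)$, we have $P(\hat S=S)<P(A_n)=1$ for large $n$.
\item[(iii)] Let the errors be symmetric with $P(|\e_1|>x)=\exp\{-(x/s_0)^{c/\eta}\}$, where $s_0$ normalizes the variance, and let $K$ be as in Corollary \ref{cor:1}. If $\eta>(\gamma-1-\gamma b)/(2\gamma+2)$, then $e^{n^c}P(\hat S\ne S)\to\infty$.
\end{enumerate}
\end{prop}

The range \eqref{eq:old} admits every $b<(\gamma-1)/3$ once $\eta$ is small. So (i) refutes consistency on that range for every $\gamma>3$, and also shows that $\lam_2$ must be restricted. Part (ii) refutes the first inequality of \eqref{eq:claim} for every $\gamma>2$. Part (iii) shows that the bound on $\eta$ in \eqref{eq:new} is sharp. We make no claim about the boundary case, or about the optimality of the bounds on $m$, $\lam_1$ and $\lam_2$.

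\section*{Appendix}

We begin with two lemmas. The first is deterministic and serves both stages.

\begin{lem}\label{lem:main}
Assume (C.1) and (C.2). Let $\mu\ge0$ and $t_j\in(0,\infty]$, with $t_j<\infty$ on $S$, and let $\hat v$ minimize
\[
F(v)=\frac1{2n}\|y-Xv\|_2^2+\frac\mu2\|v\|_2^2+\sum_jt_j|v_j|\qquad(\infty\cdot0=0).
\]
For a vector $\theta$ vanishing outside $S$, put $z=X'(y-X\theta)/n$ and $g=(|z_j|+t_j+\mu|\theta_j|)_{j\in S}$. Suppose that $t_j\ge|z_j|+\|g\|_\infty/3$ for all $j\notin S$. Then
\begin{enumerate}
\item[(a)] $\|\hat v-\theta\|_2\le2\|g\|_2/\kappa$;
\item[(b)] $\hat v_j=0$ whenever $t_j>|z_j|+2L\|g\|_2/\sqrt\kappa$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $u=\hat v-\theta$ and $D=\|Xu\|_2/\sqrt n$. Expanding $F(\hat v)\le F(\theta)$, dropping $\mu\|u\|_2^2/2$ and using the triangle inequality, we get
\[
\frac{D^2}2+\sum_{j\notin S}(t_j-|z_j|)|u_j|\le\sum_{j\in S}g_j|u_j| .
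\]
By the assumption on $t_j$, this gives $\|u_{S^c}\|_1\le3\|u_S\|_1$, so $\|u\|_2\le D/\sqrt\kappa$ by (C.2). It also gives $D^2/2\le\|g\|_2\|u\|_2$. Hence $D\le2\|g\|_2/\sqrt\kappa$, and (a) follows.

If $\hat v_j\ne0$, then $t_j<\infty$ and $\partial F/\partial v_j=0$ at $\hat v$. Therefore
\[
t_j\le t_j+\mu|\hat v_j|=|z_j-x_j'Xu/n|\le|z_j|+LD,
\]
which proves (b).
\end{proof}

\begin{lem}\label{lem:tail}
Under (C.3), $T(2es\ell^\nu)\le2e^{-\ell}$ for every even integer $\ell\ge2$.
\end{lem}

\begin{proof}
Let $\|\alpha\|_2\le1$ and expand $E(\alpha'\e)^\ell$ over $k_1+\dots+k_n=\ell$. Terms with some $k_i=1$ vanish. Since $\prod k_i!\le\ell!\le\ell^\ell$, every other term is at most
\[
s^\ell\,\ell!\prod_i(k_i!)^{\nu-1}|\alpha_i|^{k_i}\le(2s\ell^\nu)^\ell\prod_i|\alpha_i/2|^{k_i}.
\]
The last products sum to at most $\prod_i(1+\sum_{k\ge2}|\alpha_i/2|^k)\le\prod_i(1+\alpha_i^2/2)<2$. Markov's inequality finishes the proof.
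\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Let $\theta$ be the least squares estimator on $S$, extended by zero, and let $H$ be the projection onto the column space of $X_S$. Then
\[
z=X'(I-H)\e/n,\qquad z_S=0,\qquad\theta_S-\beta_S=(X_S'X_S)^{-1}X_S'\e .
\]
The $p$ variables $z_j$ $(j\notin S)$ and $\theta_j-\beta_j$ $(j\in S)$ are linear forms in $\e$. Their coefficient vectors have norms at most $L/\sqrt n$ and $1/\sqrt{n\kappa}$, respectively. So, outside an event of probability at most $p\,T(\sqrt n\lam_0/(2L))$,
\begin{equation}\label{eq:good}
\|z\|_\infty\le\frac{\lam_0}2,\qquad\|\theta-\beta\|_\infty\le\frac{\lam_0}{2L\sqrt\kappa}=o(m).
\end{equation}
Assume \eqref{eq:good} and let $n$ be large. All constants and thresholds below are nonrandom.

\emph{The lasso.} Apply Lemma \ref{lem:main} with $\mu=0$ and $t_j=\lam_0$. Its hypothesis holds because $\|g\|_\infty\le3\lam_0/2$. Thus $\|\tilde\beta-\theta\|_2\le3r/\kappa=o(m)$, and so
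\[
|\tilde\beta_j|\ge m/2\quad(j\in S),\qquad|\tilde\beta_j|\le3r/\kappa\quad(j\notin S).
\]

\emph{The adaptive elastic net.} Now take $\mu=\lam_2/n$ and $t_j=\lam_1|\tilde\beta_j|^{-\gamma}/n$. Since $\|\theta\|_2\le2\|\beta\|_2$ by \eqref{eq:good},
\[
\|g\|_2\le\|z_S\|_2+O(B)=O(B),\qquad\min_{j\notin S}t_j\ge\frac{\lam_1}n\Big(\frac\kappa{3r}\Big)^\gamma .
\]
By (C.4), the last bound divided by $\lam_0+B$ tends to infinity. So the hypothesis of Lemma \ref{lem:main} holds, and (b) gives $\hat\beta_j=0$ for all $j\notin S$. By (a) and \eqref{eq:good}, $\|\hat\beta-\beta\|_\infty=O(B)+o(m)<m$. Hence $\sign\hat\beta=\sign\beta$, which proves \eqref{eq:main}.

For the second assertion take $\theta=\beta$ instead. Then \eqref{eq:good} is the stated event, and on it $\|z_S\|_2\le r/2$. The same two steps apply with $B+r$ in place of $B$, because $r^{\gamma+1}=o(\lam_1/n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
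Put $\delta=1/2-\eta-b/2$, so that $r=O(n^{-\delta})$. The bound on $\eta$ in \eqref{eq:new} says that $\gamma\delta>1/2+\eta$. In particular $\delta>0$ and $b<1$. Hence $r=o(1)$, $B=O(\lam_1n^{b/2-1}+\lam_0)=o(1)$, and
\[
nr^\gamma(\lam_0+B)/\lam_1=O\big(n^{-\gamma\delta}(n^{1/2+\eta}+n^{b/2})\big)=o(1).
\]
So (C.4) holds. By Theorem \ref{thm:1} and a union bound, both $P(\sign\hat\beta\ne\sign\beta)$ and $P(A_n^c)$ are at most $p\,T(Kn^\eta/L)$. Choose an even $\ell\in[3n^c,5n^c]$. Then $2es\ell^\nu\le Kn^\eta/L$ for large $n$, and Lemma \ref{lem:tail} bounds both probabilities by $2pe^{-3n^c}=o(e^{-n^c})$.

Finally, \eqref{eq:old} gives $2\eta(\gamma+1)+3b+2a<\gamma-1$. For $\gamma\le3$ this implies the bound on $\eta$ in \eqref{eq:new}, and also $\eta+a+b<1-b/2$. For $\gamma\le2$ it implies $(\gamma+1)\delta>1$. Then $r^{\gamma+1}=o(1/n)$, and the second assertion of Theorem \ref{thm:1} applies to $A_n$.
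\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:1}]
Let $z=X'\e/n$, $t_j=|\tilde\beta_j|^{-\gamma}/n$ and
\[
\zeta=z_{q+1}-h\sum_{j\le q}z_j=\frac1{\sqrt n}\Big(\frac34\e_{q+1}-\frac{\sqrt3}{4\sqrt q}\sum_{i\le q}\e_i\Big).
\]
We work on $A_n\cap\{\zeta>0\}$ with $n$ large. Here $r\asymp n^{-\delta}$ with $\delta=1/2-\eta-b/2>0$, so Lemma \ref{lem:main} with $\theta=\beta$ gives $\tilde\beta_j>0$ for $j\le q$. For $u=\tilde\beta-\beta$, the lasso optimality conditions give
\[
u_j+hu_{q+1}=z_j-\lam_0\quad(j\le q),\qquad u_{q+1}+h\sum_{j\le q}u_j\ge z_{q+1}-\lam_0 .
\]
Eliminating $u_1,\dots,u_q$ yields $\frac34u_{q+1}\ge\zeta+r/2-\lam_0$. So $\tilde\beta_{q+1}\ge r/2$ once $q\ge64$, and
\[
t_{q+1}\le\tau:=(r/2)^{-\gamma}/n=O(n^{\gamma\delta-1}).
\]
Suppose that $\hat S=S$. The first $q$ columns are orthogonal and $1+z_j>0$, so $0<\hat\beta_j\le(1+z_j)/(1+\lam_2/n)$ for $j\le q$. Optimality in coordinate $q+1$ then gives
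\begin{equation}\label{eq:nec}
\tau\ \ge\ z_{q+1}+h\sum_{j\le q}(1-\hat\beta_j)\ \ge\ \zeta .
\end{equation}
Thus $\hat S\ne S$ on $A_n\cap\{\zeta>\tau\}$.

(i) Here $P(A_n)\to1$ and $\sqrt n\zeta\sim N(0,3/4)$. If $b>(\gamma-1)/\gamma$, then $\gamma\delta<1/2$, so $\sqrt n\tau\to0$ and $P(\zeta>\tau)\to1/2$. If $\gamma\le2$ and $\lam_2=n$, then $\tau\to0$, while $\hat\beta_j\le3/4$ makes the middle term of \eqref{eq:nec} at least $\sqrt q/8-o(1)$. So selection fails on all of $A_n\cap\{\zeta>0\}$.

(ii) Since $\|x_j\|_1\le2\sqrt n$, we have $P(A_n)=1$ for large $n$. With positive probability $\e_{q+1}=1$ and $\e_1=\dots=\e_q=-1$, and then $\zeta\ge\frac14\sqrt{3q/n}$. This exceeds $\tau$ for large $n$, because $b>(\gamma-1)/(\gamma+1)$ implies $\gamma\delta-1<(b-1)/2$.

(iii) Now $\gamma\delta<1/2+\eta$, so $\sqrt n\tau=o(n^\eta)$. By symmetry and independence,
\[
P(\zeta>\tau)\ge\tfrac12P\big(\e_{q+1}>\tfrac43\sqrt n\tau\big)=e^{-o(n^c)}.
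\]
The errors satisfy (C.3) with $\nu=\eta/c$, so Lemma \ref{lem:tail} gives $P(A_n^c)=o(e^{-n^c})$ as before. The claim follows from $P(\hat S\ne S)\ge P(\zeta>\tau)-P(A_n^c)$.
\end{proof}

\end{document}
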